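# The Minimax Regret of Learning Jointly Optimal Coding and Control over a Noisy Channel without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an encoder and a controller, connected by a known discrete memoryless channel, can learn to operate an unknown finite controlled Markov system. The cost is known, the two stations share randomness, and regret is measured against the best zero-delay policy without feedback for the true model. For plants in which the choice of the initial state is worth a bounded amount of total cost, we determine the worst-case order of the minimax regret in the horizon $T$, for every channel, up to logarithmic factors. Without feedback, the order is $T$ for channels of zero capacity and $\sqrt T$ for channels equivalent in Shannon's sense to a noiseless one. It is $T^{2/3}$ for all other channels, including the nondegenerate binary symmetric and erasure channels. For this last class, a reverse link carrying $F\le T$ bits in total changes the order to $\min\{T^{2/3},T/\sqrt F\}$. The upper bounds hold for every plant size with polynomial constants, and the lower bounds use one family of plants for each channel. We also show that, over any channel of positive capacity, a single policy without feedback attains the optimal average cost of every communicating plant, with no filter stability assumption. Computational efficiency is not addressed.

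## I. Introduction

When a plant is controlled over a channel, the encoder sees the states and the controller knows the actions. Learning the dynamics requires both. If the channel is noiseless or has feedback, the encoder can reconstruct the actions, and the data are all in one place. Otherwise neither station may hold a complete transition, and the channel that could bring the two halves together is already needed for control.

Hubbard, Cregg and Yüksel [1] gave reinforcement learning algorithms for joint coding and control over a noiseless channel. They outlined an extension to noisy channels with feedback and left the case without feedback as an open direction. This paper determines the price of learning in that case, and how much feedback is needed to remove it.

### A. Problem Setup

The state space $\mathbb X$ and the action space $\mathbb U$ are finite, with $S=|\mathbb X|\ge2$ and $A=|\mathbb U|\ge2$. The cost $c:\mathbb X\times\mathbb U\to[0,1]$ is known. So is the memoryless channel $W$, which has finite input and output alphabets $\mathbb M$ and $\mathbb Y$. The transition kernel $P$ is unknown.

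At time $t\ge0$ the encoder observes $x_t$ and sends $q_t$. The controller receives $y_t\sim W(\cdot|q_t)$ and applies $u_t$. Then $x_{t+1}\sim P(\cdot|x_t,u_t)$. The stations share a source of randomness $\omega$, independent of the plant and channel noise. An admissible policy $\gamma\in\Gamma_A$ has the form
$$q_t=\gamma^e_t(\omega,x_{[0,t]}),\qquad u_t=\gamma^c_t(\omega,y_{[0,t]}).$$

We also consider the larger class $\Gamma_A^F$. Here, after applying $u_t$, the controller may send the encoder a binary string, which arrives before $q_{t+1}$ is chosen. The total length of these strings is at most $F$ on every sample path. Thus $\Gamma_A^0=\Gamma_A$.

For the initial state $x$, let
$$J^n(x,\gamma,P)=E\Big[\sum_{t=0}^{n-1}c(x_t,u_t)\Big],\qquad J^n(x,P)=\min_{\gamma\in\Gamma_A}J^n(x,\gamma,P).$$
The *regret* of a policy over a horizon $T\ge2$ is
$$R_T(\gamma,P)=\max_x\big[J^T(x,\gamma,P)-J^T(x,P)\big].$$
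The benchmark knows $P$ and may use unlimited memory. It does not use the reverse link; Section VI treats a benchmark with feedback.

A learner cannot be expected to avoid irreversible mistakes, so the class of plants must be restricted.

**Definition I.1.** Let
$$\underline J_n(P)=\min_xJ^n(x,P),\qquad \overline J_n(P)=\min_{\gamma\in\Gamma_A}\max_xJ^n(x,\gamma,P).$$
The *start-up cost* of $P$ is $H_T(P)=\max_{1\le n\le T}[\overline J_n(P)-\underline J_n(P)]$. Put $\mathcal P_{T,H}=\{P:H_T(P)\le H\}$ and
$$R_T^*(W,F,H)=\inf_{\gamma\in\Gamma_A^F}\ \sup_{P\in\mathcal P_{T,H}}R_T(\gamma,P).$$

The minima are attained, since every $n$-step policy is a mixture of finitely many deterministic ones. The start-up cost plays the role of the span of the relative value function. We will see that it is $O(\log T)$ for every communicating plant when $W$ has positive capacity.

**Definition I.2.** The channel $W$ is *useless* if all its rows are equal. It is *essentially noiseless* if, for some $m\ge2$,

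1. there are $m$ inputs whose rows have pairwise disjoint supports, and
2. $W$ is a convex combination of deterministic channels, each taking at most $m$ values.

Every other channel is *genuinely noisy*.

The two conditions say that $W$ and the noiseless $m$-ary channel include each other in Shannon's ordering [18]. A channel of positive capacity whose zero-error capacity is zero is genuinely noisy. This covers the nondegenerate binary symmetric, erasure and Z-channels. With $T/\sqrt0=\infty$, define
$$r_T(W,F)=\begin{cases}T,&W\text{ useless},\\ \sqrt T,&W\text{ essentially noiseless},\\ \max\big\{\sqrt T,\ \min\{T^{2/3},\,T/\sqrt F\}\big\},&W\text{ genuinely noisy}.\end{cases}$$

**Theorem I.1.** *For every channel $W$ there are positive constants $C_W,c_W,T_W$ such that the following hold for all $F\ge0$ and $H\ge2$.*

*(i) For all $\mathbb X,\mathbb U,c$ and all $T\ge2$,*
$$R_T^*(W,F,H)\le C_W\,S^2A\,H^{2/3}\log^2(SAT)\;r_T(W,F).$$

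*(ii) There are $\mathbb X,\mathbb U,c$, depending only on $W$, such that for all $T\ge T_W$,*
$$R_T^*(W,F,H)\ge c_W\,\frac{r_T(W,F)}{\log T}.$$

Up to logarithmic factors, over a genuinely noisy channel the first $T^{2/3}$ bits of feedback are worthless, and regret $\sqrt T$ requires a number of feedback bits linear in $T$.

### B. Literature review and contributions

The structure of optimal zero-delay encoders and controllers goes back to Witsenhausen [2] and Walrand and Varaiya [3]. For control-free sources, [4] proves average cost optimality and finite memory results, and [5], [6] develop Q-learning. The controlled problem is treated in [1] for the discounted criterion, with asymptotic convergence guarantees. One of its methods needs the model to update a predictor, and the other needs Dobrushin coefficients above $1/2$. All these works use a predictor that both stations can compute.

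Without feedback there is no such predictor. For known models, dynamic programs with finite receiver memory appear in [7], [8]. Sahai and Mitter [9] use the plant as a feedback path for stabilization. Planchon et al. [10] study an erasure channel without acknowledgments, assuming that the transmitter observes the actions. Han, Kostina and Hassibi [11] study regret in linear-quadratic control over a rate-limited link, but there the actions are computed at the plant, and the link carries estimates and policies. We know of no earlier regret bound against the jointly optimal zero-delay policy for a noisy channel without feedback.

Our algorithm uses optimism as in [12], restricted to models of bounded span as in [13]. The use of Hellinger distances together with a variance bound is familiar from model-based learning; see [22]. The exponents $1/2$, $2/3$ and $1$ also occur in the classification of partial monitoring games [14]. There the observations are fixed by the game, whereas here the two stations design their own exchange of information.

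Our converse rests on the bound of Hadar, Liu, Polyanskiy and Shayevitz [15] for the communication needed to estimate a correlation, which builds on [16]. It also borrows two ideas: locating the first disagreement between two private simulations [17], and studying Shannon's ordering through one-stage games [19].

**Contributions.**

(i) The main contribution is the $T^{2/3}$ converse for *every* genuinely noisy channel, with its dependence on the amount of feedback (Section V). We construct a control task that occupies the whole channel. We then show that every low-regret policy for this task can be simulated by a short two-party protocol.

(ii) We give a learning scheme that matches the converse up to logarithmic factors (Theorem IV.1). It needs no side channel and no prior samples.

(iii) To analyze the scheme, we prove two results on the average cost problem without feedback. Communicating plants have logarithmic start-up cost (Theorem II.1), and optimal block policies are robust to model errors (Theorem III.1).

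### C. Notation

Logarithms are natural unless a base is shown, and $\ell=\log(SAT)$. We write $c_t=c(x_t,u_t)$ and
$$\mathcal F_t=\sigma(\omega,x_{[0,t]},y_{[0,t-1]}).$$
The squared Hellinger distance is $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It is at most $2$, and at most the relative entropy $\mathrm{KL}(\mu\|\mu')$. For kernels, $h^2_{P,P'}(x,u)=h^2(P(\cdot|x,u),P'(\cdot|x,u))$. Shannon entropy is denoted by $\mathrm{Ent}$. The constants $C_W$ and $c_W$ depend only on $W$ and may change from line to line.

We use the channel coding theorem in the following form [23, Ch. 5]. If $W$ is not useless and $k,n\ge2$, there is a block code with $k$ messages, length at most $C_W\log(kn)$, and maximal error probability at most $1/n$.

## II. Structural Results for the Average Cost Problem without Feedback

### A. The optimal average cost

**Lemma II.1.** *For every $\gamma\in\Gamma_A$ and all $t,n$,*
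$$E\Big[\sum_{k=t}^{t+n-1}c_k\,\Big|\,\mathcal F_t\Big]\ge\underline J_n(P).\tag{1}$$
*The limit $g(P)=\lim_n\underline J_n(P)/n$ exists. If $P\in\mathcal P_{T,H}$ and $n\le T$, then*
$$ng(P)-H\le\underline J_n(P)\le ng(P)\le\overline J_n(P)\le ng(P)+H.\tag{2}$$

**Proof.** Fix the values of $\omega$ and of both private histories before time $t$. What remains of $\gamma$ is then an admissible policy started at $x_t$. This gives (1).

By (1), $\underline J_n$ is superadditive. Hence $g(P)$ exists and equals $\sup_n\underline J_n/n$. Repeating an $n$-step policy $k$ times shows that $\underline J_{kn}\le\overline J_{kn}\le k\overline J_n$, so $ng(P)\le\overline J_n$. The outer inequalities in (2) follow from Definition I.1. ⋄

### B. Communicating plants

A plant is *communicating* if uniformly random actions make $\{x_t\}$ irreducible. Let $D$ be the least positive integer such that, for every state $z$, some policy in $\Gamma_A$ reaches $z$ in expected time at most $D$ from every initial state. It is finite for communicating plants.

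**Theorem II.1.** *If $W$ is not useless and $P$ is communicating, then $H_T(P)\le C_WD(D+\log T)$.*

**Proof.** The case $n=1$ in Definition I.1 contributes at most $1$, so fix $2\le n\le T$. Let a state $z$ and a deterministic policy $\gamma^*$ attain $\underline J_n$. Extend $\gamma^*$ arbitrarily beyond time $n$.

Take a code with $n$ messages, error at most $1/n$, and length $L\le C_W\log n$. Its decoding sets are disjoint. Hence one of them, say $\mathcal E$, contains $y_{[0,L-1]}$ with probability at most $1/n$ when $\gamma^*$ is run from $z$. Call the corresponding codeword the *veto*.

The stations make repeated attempts to start $\gamma^*$ at $z$. An attempt has three steps.

1. Use $\omega$ to draw $\tau$ uniformly from $\{0,\dots,2D-1\}$, and run the policy for reaching $z$ for $\tau$ steps.
2. The controller starts $\gamma^*$. The encoder does the same if the current state is $z$, and otherwise sends the veto.
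3. After $L$ steps, the encoder begins a new attempt if it sent the veto. The controller begins a new attempt if its $L$ outputs lie in $\mathcal E$. Otherwise each continues with $\gamma^*$.

Consider first an ideal system in which the controller is told whether the state was $z$. By Markov's inequality, $z$ is reached before time $2D$ with probability at least $1/2$. So each attempt succeeds with conditional probability at least $1/(4D)$. The successful run of $\gamma^*$ therefore begins at expected time at most $4D(2D+L)$. Its expected cost up to time $n$ is at most $\underline J_n$, because costs are nonnegative.

The real and ideal systems agree unless a veto is missed or the successful run produces outputs in $\mathcal E$. This has probability at most $(4D+1)/n$. Consequently
$$\overline J_n\le\underline J_n+4D(2D+L)+4D+1.\qquad\diamond$$

In particular, $g(P)$ is the optimal average cost from every initial state. By (2), repeating an $N$-step policy that attains $\overline J_N$ gives a finite memory design whose average cost is within $C_WD(D+\log N)/N$ of $g(P)$.

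## III. Robustness of Optimal Block Policies

A policy designed for a wrong model can lead the encoder to misjudge the controller's memory, and without feedback the mistake may go unnoticed. We show that optimality itself limits the damage.

The first lemma is a version of the subadditivity of the Hellinger distance [20], [21]. We include a short proof.

**Lemma III.1.** *Fix $\gamma\in\Gamma_A$ and $x_0$. Let $\mu$ and $\mu'$ be the laws of $(\omega,x_{[0,n]},y_{[0,n-1]})$ under $P$ and $P'$. Then*
$$h^2(\mu,\mu')\le8\,E_P\min\Big\{1,\sum_{t<n}h^2_{P,P'}(x_t,u_t)\Big\}.$$

**Proof.** All expectations are under $P$. Write $h_t^2=h^2_{P,P'}(x_t,u_t)$, and let $e$ be the expectation on the right. Define
$$\xi_t=\sqrt{\frac{P'(x_{t+1}|x_t,u_t)}{P(x_{t+1}|x_t,u_t)}},\qquad l_0=\tfrac12,\qquad l_{t+1}=l_t\xi_t.$$
Then $h^2(\mu,\mu')=2-4El_n$. Given $\mathcal F_t$ and $y_t$, we have $E(1-\xi_t)=h_t^2/2$ and $E(1-\xi_t)^2\le h_t^2$.

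Let $\psi(l)=(1-l)_+^2$. For $l\le1$,
$$\psi(l\xi)\le(1-l)^2+2l(1-l)(1-\xi)+l^2(1-\xi)^2,$$
and for $l>1$ we have $\psi(l\xi)\le(1-\xi)^2$. In both cases the conditional mean of $\psi(l_{t+1})$ is at most $\psi(l_t)+h_t^2$.

Let $\tau$ be the first $t<n$ with $h_0^2+\dots+h_t^2>1$, and put $\tau=n$ if there is none. Then $E\psi(l_\tau)\le1/4+e$ and $\Pr(\tau<n)\le e$. Since $0\le\psi\le1$, it follows that $E\psi(l_n)\le1/4+2e$.

By convexity, $\psi(l)\ge3/4-l$. Hence $E\psi(l_n)\ge1/4+h^2(\mu,\mu')/4$, which proves the lemma. ⋄

**Theorem III.1.** *Let $P'\in\mathcal P_{T,H}$ with $H\ge1$. Let $B\le T$, and let $\gamma$ attain $\overline J_B(P')$. For every kernel $P$, every $x$ and every $n\le B$,*
$$J^n(x,\gamma,P)\le ng(P')+13H+16n\,E_P\min\Big\{1,\sum_{t<n}h^2_{P,P'}(x_t,u_t)\Big\}.$$

**Proof.** Put $g=g(P')$ and $Z_t=\sum_{k<t}(c_k-g)$, and write $E'$ for expectation under $P'$. By (1) and (2), $E'Z_B\le H$ and $E'[Z_B-Z_t]\ge-H$. Thus
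$$-H\le E'Z_t\le2H\qquad(t\le B).$$

For $t\le n$, let $\Phi_t=E'[Z_n-Z_t|\mathcal F_t]$. Its mean is at most $3H$, and $\Phi_t\ge-H$ almost surely by (1) and (2). Therefore $E'|\Phi_t|\le5H$. Since $c_t$ is $\mathcal F_{t+1}$-measurable and $|c_t-g|\le1$,
$$E'Z_n^2=\sum_{t<n}E'(c_t-g)^2+2\sum_{t<n}E'\big[(c_t-g)\Phi_{t+1}\big]\le11Hn.$$

Take $\mu,\mu'$ as in Lemma III.1, and write
$$d\mu-d\mu'=\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2+2\sqrt{d\mu'}\big(\sqrt{d\mu}-\sqrt{d\mu'}\big).$$
Using $|Z_n|\le n$ and the Cauchy–Schwarz inequality, we obtain
$$E_PZ_n-E'Z_n\le nh^2(\mu,\mu')+2\sqrt{11Hn}\;h(\mu,\mu')\le11H+2nh^2(\mu,\mu').$$
Now apply Lemma III.1 and $E'Z_n\le2H$. ⋄

## IV. Reinforcement Learning over the Channel and Its Regret

### A. The learning scheme

The parameters are a block length $B\le T$ and a probability $p\in(0,1]$. The stations use $\omega$ to *mark* each time independently with probability $p$, and to draw independent uniform actions $\bar u_t$.

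They maintain a table of recorded transitions. Let $N(x,u)$ be the number of records from $(x,u)$, and let $\hat P$ be the empirical kernel, with arbitrary rows where $N(x,u)=0$. The confidence set is
$$\mathcal C=\big\{P'\in\mathcal P_{T,H}:\ N(x,u)\,h^2_{\hat P,P'}(x,u)\le2S\ell\ \text{ for all }(x,u)\big\}.$$

Time is divided into rounds. Round $k$ has two parts.

1. *Header.* For $L$ steps the controller applies a fixed action. The encoder sends the counts recorded in the previous round, using a code with error probability at most $T^{-2}$.
2. *Run.* By a fixed rule, both stations choose $P_k\in\mathcal C$ with $g(P_k)\le\inf_{\mathcal C}g+1/T$, or any $P_k\in\mathcal P_{T,H}$ if $\mathcal C$ is empty. They execute a policy $\gamma_k$ attaining $\overline J_B(P_k)$ for at most $B$ steps, with cleared memories and fresh common randomness.

There are two ways of recording transitions.

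- *Probing.* At the first marked time $t$ of a run, the controller applies $\bar u_t$ in place of the action proposed by $\gamma_k$. The encoder records $(x_t,\bar u_t,x_{t+1})$, and the run ends. This needs no feedback. Put $\rho=p/A$.
- *Reporting.* Runs are not interrupted. At each marked time of a run the controller sends $u_t$ over the reverse link, and the encoder records $(x_t,u_t,x_{t+1})$. Put $\rho=p$.

The boundaries of the rounds depend only on $\omega$, so the stations always agree on them. A probing header has at most $S^2A+1$ possible messages, so $L\le C_W\ell$. A reporting header has at most $(T+1)^{S^2A}$, so $L\le C_WS^2A\ell$.

### B. Regret analysis

**Lemma IV.1.** *Let $P\in\mathcal P_{T,H}$ with $H\ge1$, and let $K$ be the number of rounds begun before time $T$. Suppose that reporting, if used, has no budget constraint. Then, for an absolute constant $C$,*
$$R_T(\gamma,P)\le C\Big[(H+L)\,EK+\frac{BS^2A\ell^2}{\rho}\Big].$$

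**Proof.** We analyze the system in which all headers are decoded correctly. The real system differs from it with probability at most $1/T$, which changes the expected cost by at most $1$.

Call a step *working* if it belongs to a run and is not a probe. The number $n_k$ of working steps in run $k$ is determined by the marks and the horizon. Conditionally on $n_k$ and on the history before the run, these steps form a trajectory of $\gamma_k$ under $P$. Put
$$X_k=\min\Big\{1,\sum_{t\text{ working in run }k}h^2_{P,P_k}(x_t,u_t)\Big\}.$$
Each round has at most $L+1$ other steps. Applying Theorem III.1 to each run gives
$$J^T(x,\gamma,P)-Tg(P)\le1+(L+1+13H)EK+E\sum_kn_k\big(g(P_k)-g(P)\big)+16B\,E\sum_kX_k.\tag{3}$$

Let $N_k(x,u)$ and $V_k(x,u)$ count the records and the working steps at $(x,u)$ before run $k$. We need two events of high probability.

First, the decision to record a transition is made before its endpoint is drawn. Successive endpoints recorded from $(x,u)$ can therefore be represented as an i.i.d. sequence with law $P(\cdot|x,u)$. For $n$ such samples, the method of types [24, Thm. 11.2.1] bounds the probability that $n$ times the relative entropy of the empirical law exceeds $2S\ell$ by $(n+1)^Se^{-2S\ell}$. Take a union bound over $(x,u)$ and $n\le T$. With probability at least $1-1/T$, the true kernel lies in every confidence set.

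Second, let $I_t$ indicate that $t$ belongs to a run, that $x_t=x$, and that the proposed action is $u$. Let $I_t'$ indicate that a transition from $(x,u)$ is recorded at time $t$. Before the mark and $\bar u_t$ are revealed, $I_t'=1$ has conditional probability at least $\rho I_t$. Hence $\exp\sum_{s\le t}(\rho I_s/2-I_s')$ is a supermartingale. By the maximal inequality and a union bound, with probability at least $1-1/T$,
$$N_k(x,u)\ge\rho V_k(x,u)/2-2\ell\qquad\text{for all }k,x,u.$$

Suppose both events hold. Then $g(P_k)\le g(P)+1/T$ for all $k$, and
$$h^2_{P,P_k}(x,u)\le\frac{32S\ell}{\rho\max\{V_k(x,u),1\}}.$$
Indeed, if $\rho V_k\ge8\ell$, then $N_k\ge\rho V_k/4$, and the triangle inequality gives $h^2_{P,P_k}\le8S\ell/N_k$. Otherwise the right side exceeds $2$.

Since $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$, each pair $(x,u)$ satisfies
$$\sum_k\min\Big\{1,\frac{V_{k+1}-V_k}{\max\{V_k,1\}}\Big\}\le1+2\log T\le2\ell.$$
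Therefore $\sum_kX_k\le64S^2A\ell^2/\rho$ when both events hold.

The events fail with probability at most $2/T$, and both sums in (3) are always at most $T$. Finally, $J^T(x,P)\ge Tg(P)-H$ by (2). Substitution in (3) proves the lemma. ⋄

**Theorem IV.1.** *Suppose that $W$ is not useless and $H\ge1$. Each of the following bounds is achieved, simultaneously for all $P\in\mathcal P_{T,H}$, by a policy of the stated class.*

*(i) In $\Gamma_A$: $\;R_T\le C_W(HSAT)^{2/3}\ell^{4/3}$.*

*(ii) In $\Gamma_A^F$, for $F\ge1$: $\;R_T\le C_WS^2A\ell^2\sqrt H\,\big(\sqrt T+T/\sqrt F\big)$.*

*(iii) In $\Gamma_A$, if $W$ is essentially noiseless: $\;R_T\le C_WS^2A\ell^2\sqrt{HT}$.*

**Proof.** Regret is at most $T$, so we may assume $H\le T$. For the same reason, the claimed bound is trivial whenever the number $b$ below is less than $1$. Otherwise take $B=\lceil b\rceil$, which is at most $T$.

(i) Use probing with $p=1/B$. Then $EK\le1+T/B+pT\le3T/B$, and Lemma IV.1 gives
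$$R_T\le C_W\big[H\ell T/B+B^2S^2A^2\ell^2\big].$$
Take $b=(HT/(S^2A^2\ell))^{1/3}$.

(ii) With reporting, $K\le2T/B$. Taking $b=\sqrt{pHT/\ell}$ in Lemma IV.1 gives
$$R_T\le C_WS^2A\big[H\ell T/B+B\ell^2/p\big]\le C_WS^2A\ell^{3/2}\sqrt{HT/p}.\tag{4}$$
Choose $p=\min\{1,F/(2T\lceil\log_2A\rceil)\}$, and stop reporting if the budget runs out. This requires more than $2pT$ marks, which has probability at most $e^{-pT/3}$. The resulting extra cost is at most $Te^{-pT/3}\le\sqrt{3T/p}$. The bound follows because $T/p\le T+2\lceil\log_2A\rceil T^2/F$.

(iii) Write $W$ as a mixture of deterministic maps with at most $m$ values each. At every time, use $\omega$ to select one of these maps, say $f$. The encoder computes $f(q_t)$ and sends its index in the range of $f$, using the $m$ perfectly distinguishable inputs. This emulates $W$, and the encoder knows the emulated output. It can therefore compute $u_t$ itself, and (4) applies with $p=1$ and no reverse link. ⋄

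For useless channels the bound $R_T\le T$ suffices. This proves Theorem I.1(i). Neither the horizon nor $H$ is needed in advance for the following guarantee.

**Corollary IV.1.** *If $W$ is not useless, there is a single $\gamma\in\Gamma_A$, depending only on $\mathbb X,\mathbb U,c,W$, such that for every communicating $P$,*
$$R_T(\gamma,P)=O\big(T^{2/3}\log^{8/3}T\big).$$
*The implied constant may depend on $P$. In particular, $\gamma$ attains the optimal average cost $g(P)$.*

**Proof.** In epoch $i\ge1$, run the policy of Theorem IV.1(i) with horizon $2^i$ and $H=i^2$. By Theorem II.1, $P\in\mathcal P_{2^i,i^2}$ for all large $i$. The expected cost of such an epoch exceeds $2^ig(P)$ by $O(2^{2i/3}i^{8/3})$. By (1) and (2), the excess over any initial segment of the epoch obeys the same bound. Sum over the epochs and use $J^T(x,P)\ge Tg(P)-H_T(P)$. ⋄

## V. Converse Results

### A. A one-stage problem that occupies the channel

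A *one-stage problem* consists of finite sets $\mathbb J,\mathbb V$, a fully supported law $\nu$ on $\mathbb J$, and a loss $d:\mathbb J\times\mathbb V\to[0,1/2]$. A quantizer $Q:\mathbb J\to\mathbb M$ and a control map $\eta:\mathbb Y\to\mathbb V$ have risk
$$\sum_{j,y}\nu(j)\,W(y|Q(j))\,d(j,\eta(y)).$$
A pair $(Q,\eta)$ is *optimal* if it attains the minimum risk $d^*$.

**Lemma V.1.** *For every $W$ there is a one-stage problem with the following properties.*

*(a) If $(Q,\eta)$ and $(Q',\eta)$ are optimal, then $W(\cdot|Q(j))=W(\cdot|Q'(j))$ for all $j$.*

*(b) If $W$ is genuinely noisy, there are nonempty sets $\mathbb J_0\subset\mathbb J$ and $\mathbb V_0\subset\mathbb V$ and a number $\kappa\in(0,1)$ such that every optimal pair satisfies*
$$W\big(\eta^{-1}(\mathbb V_0)\,\big|\,Q(j)\big)=\kappa\qquad(j\in\mathbb J_0).$$

Property (a) says that an optimal encoder has no spare capacity. Property (b) says that it remains uncertain about the action. For a binary symmetric channel with crossover probability $\kappa\in(0,1/2)$, a uniform bit with Hamming loss, rescaled, has both properties.

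**Proof.** *Step 1: a random extreme point.* For maps $e:\mathbb M\to\mathbb M$ and $f:\mathbb Y\to\mathbb Y$, define
$$K_{e,f}(z|i)=W(f^{-1}(z)|e(i)).$$
The convex hull $\mathcal K$ of these kernels is a polytope containing $W$.

Suppose that every extreme point of $\mathcal K$ is deterministic, and let $m$ be the largest number of values taken by one of them. Then $W$ is a mixture of deterministic channels with at most $m$ values each. If a deterministic $K_{e,f}$ takes distinct values at $i_1,\dots,i_m$, the rows of $W$ at $e(i_1),\dots,e(i_m)$ have disjoint supports. So $W$ is useless if $m=1$, and essentially noiseless if $m\ge2$.

We can therefore fix an extreme point $K^*$ such that, if $W$ is genuinely noisy,
$$\kappa:=K^*(z_0|i_0)\in(0,1)\qquad\text{for some }(i_0,z_0).$$
Since $\mathcal K$ is a polytope, there is a function $d_0\ge0$ for which $K^*$ is the unique minimizer of $\sum_{i,z}K'(z|i)d_0(i,z)$ over $K'\in\mathcal K$.

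*Step 2: using up the spare capacity.* Let $\lambda$ be a probability distribution on the maps $e$. Call $(\lambda,f)$ *feasible* if $K_{e,f}=K^*$ for every $e$ in the support of $\lambda$. Take $i$ uniform on $\mathbb M$ and $e\sim\lambda$ independent of $i$, and send $q=e(i)$ over $W$. The feasible pairs form a nonempty finite union of simplices. Hence $I(q;y)$ attains a maximum $I^*$ over them, say at $(\lambda^*,f^*)$.

Let the source be $j=(i,e)$ with $e\sim\lambda^*$, restricted to its support. Let $\Pi$ be the finite set of posterior laws of $j$ given $y$ when $q=e(i)$. Put $\mathbb V=\mathbb Y\times\Pi$, and take the loss
$$d_0(i,z)+\delta\,d_1(j,\pi),\qquad d_1(j,\pi)=\begin{cases}-\log\pi(j),&\pi(j)>0,\\ \Lambda,&\pi(j)=0.\end{cases}$$

There are finitely many pairs $(Q,\eta)$. Choose $\Lambda$ so large that $Ed_1>\mathrm{Ent}(j)$ for every pair under which $\pi(j)=0$ has positive probability. Then choose $\delta>0$ so small that the optimal pairs first minimize $Ed_0$ and, subject to that, minimize $Ed_1$. Rescale the loss into $[0,1/2]$.

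*Step 3: verification.* Let $f$ be the first component of $\eta$. A pair minimizes $Ed_0$ exactly when $K_{Q(\cdot,e),f}=K^*$ for all $e$ in the support of $\lambda^*$. This gives (b), with $\mathbb J_0=\{j:i=i_0\}$ and $\mathbb V_0=\{z_0\}\times\Pi$.

The pair that sends $e(i)$ and outputs $f^*(y)$ together with the posterior minimizes $Ed_0$, and it has $Ed_1=\mathrm{Ent}(j)-I^*$. By the choice of $\Lambda$, every optimal pair therefore satisfies
$$E[-\log\pi(j)]\le\mathrm{Ent}(j)-I^*.\tag{5}$$

Suppose that $(Q,\eta)$ and $(Q',\eta)$ are optimal, and let an independent fair coin $\xi$ select the quantizer. The law of the resulting random map $i\mapsto q$ is feasible together with $f$. Thus
$$I(j,\xi;y)=I(q;y)\le I^*.$$
On the other hand, $\pi$ is a function of $y$. So (5) gives $\mathrm{Ent}(j|y)\le\mathrm{Ent}(j)-I^*$, that is, $I(j;y)\ge I^*$. Hence $I(\xi;y|j)=0$, which is (a). ⋄

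If $\eta$ belongs to an optimal pair, let $W_\eta(y|j)$ denote the kernel in (a). For other $\eta$, let $W_\eta$ be an arbitrary kernel. Fix $\Delta\in(0,1/2]$ such that every nonoptimal pair has risk at least $d^*+\Delta$, and put $\epsilon=\Delta/8$.

### B. A family of plants

The states are $x=(j,s)\in\mathbb J\times\{\pm1\}$, and the actions are $u=(v,w)\in\mathbb V\times\{\pm1\}$. For $|\theta|\le1/2$, define
$$P_\theta(j',s'|x,u)=\nu(j')\,\frac{1+\theta\,\phi(j,v)\,s'}2,\qquad c(x,u)=d(j,v)+\epsilon(1-sw).$$
If $W$ is genuinely noisy, take
$$\phi(j,v)=1_{\{j\in\mathbb J_0\}}\big(1_{\{v\in\mathbb V_0\}}-\kappa\big),$$
and let $\chi(v)=1$ on $\mathbb V_0$ and $\chi(v)=-1$ elsewhere. For other channels, take $\phi\equiv\chi\equiv1$ and $\mathbb J_0=\mathbb J$.

In both cases $\phi=|\phi|\chi$, and $|\phi|$ is bounded away from zero when $j\in\mathbb J_0$. Moreover, $E|\phi(j,v)|$ has the same value $\bar\phi$ under all optimal pairs.

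Fix a policy in $\Gamma_A^F$, with $F$ arbitrary. Let $Q_t(j)$ be the input that the encoder would send at time $t$ if $j_t=j$. Let $(\eta_t(y),\zeta_t(y))$ be the action that the controller would apply if $y_t=y$. Call step $t$ *bad* if $(Q_t,\eta_t)$ is not optimal, and let $N_{\rm bad}$ count the bad steps among $1,\dots,T-1$. With $\phi_t=\phi(j_t,v_t)$, define
$$G_\pm=\sum_{t=2}^{T-1}|\phi_{t-1}|\,1_{\{w_t\chi(v_{t-1})=\pm1\}}.$$
These are weighted counts of the controller's implicit guesses of the sign of $\theta$.

**Lemma V.2.** *We have $H_T(P_\theta)\le2$. If $\sigma$ is the sign of $\theta$, with $\sigma=1$ at $\theta=0$, then for every initial state,*
$$\epsilon\,E_\theta N_{\rm bad}+2\epsilon|\theta|\,E_\theta G_{-\sigma}\le R_T(\gamma,P_\theta)+2.\tag{6}$$

**Proof.** Let $\mathcal G_t$ be generated by $\omega$, $x_{[0,t-1]}$, $y_{[0,t-1]}$ and $s_t$, and let $\delta_t$ be the probability that step $t$ is bad. For $t\ge1$, the maps $Q_t,\eta_t,\zeta_t$ are $\mathcal G_t$-measurable, and $j_t\sim\nu$ is independent of $\mathcal G_t$. Thus
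$$Ed(j_t,v_t)\ge d^*+\Delta\delta_t,\qquad E|\phi_t|\le\bar\phi+\delta_t.$$

Define
$$\bar w_t=\sum_{j,y}\nu(j)W_{\eta_t}(y|j)\zeta_t(y).$$
This is a function of $(\omega,y_{[0,t-1]})$ alone, so $E[s_t\bar w_t]=\theta E[\phi_{t-1}\bar w_t]$. By Lemma V.1(a), $E[w_t|\mathcal G_t]=\bar w_t$ unless step $t$ is bad. Replacing $\bar w_t$ by $w_t$ on both sides gives
$$E[s_tw_t]\le\theta E[\phi_{t-1}w_t]+4\delta_t.$$
Also,
$$\theta\phi_{t-1}w_t=|\theta|\,|\phi_{t-1}|\big(1-2\cdot1_{\{w_t\chi(v_{t-1})=-\sigma\}}\big).$$

Put $g_\theta=d^*+\epsilon(1-\bar\phi|\theta|)$. Sum these estimates over $2\le t<T$, and use $Ec_1\ge\Delta\delta_1$. We obtain
$$J^T(x,\gamma,P_\theta)\ge(T-2)g_\theta+(\Delta-5\epsilon)EN_{\rm bad}+2\epsilon|\theta|\,EG_{-\sigma}.\tag{7}$$

Conversely, consider the policy that always uses one optimal pair and sets $w_t=\sigma\chi(v_{t-1})$. It has $Ec_t=g_\theta$ for all $t\ge2$. Together with (7) at horizon $n$, this shows that
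$$(n-2)g_\theta\le\underline J_n\le\overline J_n\le(n-2)g_\theta+2\qquad(n\ge2).$$
Both assertions follow, since $\Delta-5\epsilon\ge\epsilon$. ⋄

### C. Simulation by a short protocol

Suppose that Alice holds $(a_t)_{t<T}$ and Bob holds $(b_t)_{t<T}$, where the pairs $(a_t,b_t)$ are i.i.d. uniform signs with $E[a_tb_t]=\theta$. They share public randomness and may communicate interactively.

**Theorem V.1** ([15, Eq. (10), Theorems 4 and 5]). *For a protocol exchanging at most $k$ bits, let $\mu_\theta$ be the joint law of Bob's input, the transcript and the public randomness. Then $\mathrm{KL}(\mu_\theta\|\mu_0)\le\theta^2k$.*

The form with public randomness follows by conditioning on it.

The closed loop uses the channel $T$ times, so a direct simulation would be too expensive for this theorem to help. The next lemma shows that only the bad steps and the feedback need to be paid for.

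**Lemma V.3.** *Let $W$ be genuinely noisy, $\gamma\in\Gamma_A^F$, $m\ge1$ and $T\ge T_W$. Fix an initial state. There is a protocol, not depending on $\theta$, that exchanges at most $C_W(m+F)\log^2T$ bits and has the following property. For every $|\theta|\le1/2$, Bob obtains a sample of $(\omega,j_{[0,T-1]},y_{[0,T-1]})$ whose law is within total variation distance*
$$\Pr\nolimits_\theta(N_{\rm bad}>m)+0.05$$
*of its law under $(\gamma,P_\theta)$.*

**Proof.** The public randomness contains $\omega$, the source symbols $j_t$, and independent auxiliary variables for each time. Alice plays the encoder and keeps the signs $s_t$. Bob plays the controller and keeps the outputs $y_t$.

Call step $t$ *exceptional* if it is bad or if a nonempty feedback string was sent after step $t-1$. Call it *ordinary* otherwise. We first give a rule for simulating each kind of step, and then show how to tell them apart.

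*Ordinary steps.* If $j_t\notin\mathbb J_0$, Bob draws $y_t$ from $W_{\eta_t}(\cdot|j_t)$, and Alice takes $s_{t+1}$ to be a fresh fair sign.

If $j_t\in\mathbb J_0$, Bob draws $\iota\in\{0,1\}$ with
$$\Pr(\iota=1|b_t)=\kappa+\kappa(1-\kappa)b_t.$$
He then draws $y_t$ from $W_{\eta_t}(\cdot|j_t)$ conditioned on $1_{\{\eta_t(y_t)\in\mathbb V_0\}}=\iota$. Alice sets $s_{t+1}=a_t$.

Here $\Pr(\iota=1)=\kappa$. By Lemma V.1, $y_t$ therefore has law $W(\cdot|q_t)$. Moreover $E[b_t|\iota]=\iota-\kappa$, so the conditional mean of $s_{t+1}$ given the past and $y_t$ is $\theta(\iota-\kappa)=\theta\phi_t$. No communication is used.

*Exceptional steps.* Bob sends the pending feedback string, if any, and Alice sends $q_t$. Bob draws $y_t\sim W(\cdot|q_t)$. He then draws a fresh sign $\xi$ with mean $\phi_t$ and sends $\xi b_t$. Alice sets $s_{t+1}=a_t\xi b_t$, which again has conditional mean $\theta\phi_t$.

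The type of step $t$ does not depend on $(a_t,b_t)$ or on the auxiliary variables of that step. Applying these rules in order therefore produces exactly the closed-loop law under $P_\theta$.

*Finding the exceptional steps.* Give Alice the label
$$\alpha_t=\big(W(y|Q_t(j))\big)_{j,y}.$$
Give Bob the label $\beta_t=W_{\eta_t}$ if $\eta_t$ belongs to an optimal pair and no feedback is pending. Otherwise put $\beta_t=\bot$, a symbol that Alice never uses. The risk of a pair depends on $Q$ only through Alice's label. By Lemma V.1(a), step $t$ is thus exceptional exactly when $\alpha_t\ne\beta_t$.

Starting after the last completed step, each party privately simulates the rest of the horizon as though all steps were ordinary, and writes down the resulting labels. Bob writes $\bot$ in every position from his first $\bot$ onward. The two strings first differ at the next exceptional step, and they agree if there is none.

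The parties locate the first difference by binary search over prefixes. They test equality with $\lceil3\log_2T\rceil$ fresh public random parities. A search costs $C_W\log^2T$ bits, and each test errs with probability at most $T^{-3}$. The parties keep their simulations up to the step found, perform that step by the exceptional rule, and repeat. If no test errs, the result is the trajectory defined by the rules above.

There are at most $T+1$ searches, so the probability of any error is at most $0.05$ for large $T$. There are at most $N_{\rm bad}+F+1$ exceptional steps. Apart from its search, each costs $C_W$ bits plus a constant multiple of the length of its feedback string. If the protocol is aborted after $C_W(m+F)\log^2T$ bits, it still finishes whenever $N_{\rm bad}\le m$ and no test errs. ⋄

### D. Proof of Theorem I.1(ii)

Fix $\gamma\in\Gamma_A^F$ and an initial state, and put
$$R=3+\sup_{|\theta|\le1/2}R_T(\gamma,P_\theta).$$
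By (6), $R\ge1$. All the plants $P_\theta$ lie in $\mathcal P_{T,2}$, so it suffices to bound $R$ from below.

Let $\hat\sigma=1$ if $G_+\ge G_-$, and let $\hat\sigma=-1$ otherwise. This test is a function of $(\omega,j_{[0,T-1]},y_{[0,T-1]})$. The source symbols are i.i.d., and $|\phi|$ is bounded below on $\mathbb J_0$. So there is $c_0>0$, depending only on $W$, such that $G_++G_-\ge2c_0T$ with probability at least $0.95$ for large $T$. On this event, a wrong decision implies $G_{-\sigma}\ge c_0T$. By (6) and Markov's inequality,
$$\Pr\nolimits_\theta(\hat\sigma\ne\sigma)\le0.05+\frac R{2\epsilon c_0|\theta|T}.$$

Set $\theta_0=10R/(\epsilon c_0T)$. If $\theta_0>1/2$, then $R\ge c_WT$ and we are done. Otherwise $\hat\sigma$ distinguishes $\theta_0$ from $-\theta_0$, with error probability at most $0.1$ under each.

*Useless channels.* The law of $(\omega,j_{[0,T-1]},y_{[0,T-1]})$ does not depend on $\theta$, so no such test exists. Hence $R\ge c_WT$.

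*All channels.* By the chain rule, the relative entropy between the laws of the entire trajectory under $\pm\theta_0$ and under $0$ is at most $T\theta_0^2$. Pinsker's inequality and the triangle inequality give $0.8\le\sqrt{2T\theta_0^2}$. Hence $R\ge c_W\sqrt T$.

*Genuinely noisy channels.* Apply Lemma V.3 with $m=20R/\epsilon$. By (6), $\Pr_\theta(N_{\rm bad}>m)\le0.05$. Using $k\le C_W(R+F)\log^2T$ bits, Bob can therefore distinguish $\theta_0$ from $-\theta_0$ with error probability at most $0.2$ under each. Theorem V.1 and Pinsker's inequality give $0.6\le\sqrt{2k\theta_0^2}$. Substituting for $\theta_0$ and $k$, we find
$$R^2(R+F)\ge c_W\frac{T^2}{\log^2T}.$$
Consequently
$$R\ge c_W\min\Big\{\Big(\frac T{\log T}\Big)^{2/3},\ \frac T{\sqrt F\,\log T}\Big\}.$$
Combining the cases, and absorbing the additive constant $3$ for large $T$, completes the proof. ⋄

## VI. Comparison of the Roles of Feedback, Control and Mixing

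(i) [Feedback] Suppose that both the learner and the benchmark feed back every channel output, and define the start-up cost with this class of policies. Lemma II.1 and Theorem III.1 keep their proofs, since fixing the past of such a policy gives another such policy. Reporting with $p=1$ then yields (4). The $\sqrt T$ converse also remains valid, because (7) allows arbitrary feedback. The order is therefore $\sqrt T$, up to logarithms, for every channel of positive capacity. Thus the gap between $\sqrt T$ and $T^{2/3}$ persists when each learner is compared with a benchmark that has its own information structure.

(ii) [Control] Suppose that $P$ is known not to depend on the action, as in zero-delay source coding. The encoder can then record every transition under every action label, without hearing from the controller. The proof of (4) applies with $p=1$ and no reverse link. The exponent $2/3$ thus requires control, channel noise and scarce feedback together.

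(iii) [Mixing] The plants $P_\theta$ have positive transition probabilities and Dobrushin coefficients at least $3/4$. They satisfy the irreducibility and Dobrushin conditions of [1], so those conditions do not improve the exponent. The upper bounds use neither condition.

## VII. Conclusion

For plants with bounded start-up cost, and with a known cost, a known channel and common randomness, we have determined up to logarithmic factors the worst-case growth in $T$ of the minimax regret over every discrete memoryless channel. Without feedback, every genuinely noisy channel has exponent $2/3$. The reason is that a transition can depend on a correlation that neither station observes alone, and measuring that correlation takes channel uses away from control.

Several questions remain open. We do not claim that the dependence on $S$, $A$ and $H$, or the logarithmic factors, are optimal. The scheme solves finite-horizon design problems exactly and optimizes over a set of models, so it is not computationally efficient. Unknown channels, noisy reverse links and continuous state spaces are not covered.

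## References

[1] E. Hubbard, L. Cregg, and S. Yüksel, "Reinforcement learning for jointly optimal coding and control policies for a controlled Markovian system over a communication channel," arXiv:2411.13884.

[2] H. S. Witsenhausen, "On the structure of real-time source coders," *Bell Syst. Tech. J.*, vol. 58, 1979.

[3] J. C. Walrand and P. Varaiya, "Causal coding and control of Markov chains," *Systems & Control Letters*, vol. 3, 1983.

[4] R. G. Wood, T. Linder, and S. Yüksel, "Optimal zero delay coding of Markov sources: Stationary and finite memory codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] L. Cregg, T. Linder, and S. Yüksel, "Reinforcement learning for near-optimal design of zero-delay codes for Markov sources," arXiv:2311.12609.

[6] L. Cregg, F. Alajaji, and S. Yüksel, "Sliding window codes: Near-optimality and Q-learning for zero-delay coding," arXiv:2310.06742.

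[7] A. Mahajan and D. Teneketzis, "Optimal performance of feedback control systems with limited communication over noisy channels," arXiv:math/0609266.

[8] H. Asnani and T. Weissman, "On real time coding with limited lookahead," arXiv:1105.5755.

[9] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[10] R. Planchon, F. Chiariotti, F. Mason, A. Zanella, and D. Gündüz, "On the optimality of implicit feedback in Markov decision processes over imperfect links," arXiv:2611.06365.

[11] B. Han, V. Kostina, and B. Hassibi, "Quantized online LQR," arXiv:2604.11930.

[12] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, vol. 11, 2010.

[13] P. L. Bartlett and A. Tewari, "REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs," in *Proc. UAI*, 2009.

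[14] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, vol. 39, 2014.

[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019; arXiv:1901.09100.

[16] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *SIAM J. Comput.*, vol. 42, 2013.

[18] C. E. Shannon, "A note on a partial ordering for communication channels," *Information and Control*, vol. 1, 1958.

[19] R. Nasser, "Characterizations of two channel orderings: Input-degradedness and the Shannon ordering," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[20] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

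[21] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," in *Proc. NeurIPS*, 2024.

[22] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun, "Model-based RL as a minimalist approach to horizon-free and second-order bounds," in *Proc. ICLR*, 2025.

[23] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[24] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
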